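# Sharp peaking bounds for the distributed proximal augmented Lagrangian flow on a path

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study how far a single agent can be driven from the solution by the distributed proximal augmented Lagrangian flow. In this method, $n$ agents with convex differentiable costs form a path, and the last agent handles a convex regularizer. The standard Lyapunov function allows an agent's error to exceed the largest initial primal or dual error by a factor of order $\sqrt n$. For problems in at least two variables and penalty parameters $\mu_1\le\mu_2$, we prove that the worst-case factor is of order $\min\{\sqrt n,\,1+(\mu_2n)^{1/4}\}$. The lower bound is attained in the plane by ill-conditioned quadratic costs with a common minimizer, starting from consensus and optimal multipliers. For scalar problems with $\mu_1=\mu_2=1$, the factor is at most two. For costs with 1-Lipschitz gradients, fixed parameters, and unrestricted dimension, the order $n^{1/4}$ is sharp on the path for both the flow and the discrete-time method EXTRA.**

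***Index Terms*— Distributed optimization, EXTRA, lower bounds, peaking, primal-dual dynamics, proximal augmented Lagrangian, string stability.**

## I. Introduction

We study the transient behavior of the primal-dual method of Hassan-Moghaddam and Jovanović [1]. Each agent on a path keeps a copy of the optimization variable, each edge carries a multiplier, and the last agent evaluates the proximal operator of a regularizer. Convergence for convex problems is proved in [1] with the sum of all squared errors as a Lyapunov function.

This sum says little about an individual agent. If every variable starts within unit distance of its optimal value, the Lyapunov function still allows one agent to reach distance $\sqrt{2n}$. The true size of such an excursion matters when agents act on their iterates. It also matters when costs are meaningful only in a restricted region, as in the controller design problem of [1].

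Stability results for proximal augmented Lagrangian dynamics, including exponential stability under additional assumptions [2], [3], measure the aggregate error. So does the standard analysis of EXTRA [4]. Colla and Hendrickx [5] note that the only theoretical guarantee for the worst agent of EXTRA is the conservative one inherited from the aggregate error. Their performance estimation computations, over spectral classes of networks, indicate slower growth with $n$.

Related questions for vehicle formations are known as string stability and peaking [6], [7]. Size-independent bounds have been obtained there by suitable controller design [8], [9]. Here the coupling is prescribed, and the costs are arbitrary convex functions.

We determine how much the bound from [1] can be improved for an individual agent. For fixed penalty parameters, $\sqrt n$ can be replaced by $n^{1/4}$ for every convex problem, and by nothing smaller once there are two variables. In our planar example, all agents start at the same point and have the same minimizer, and the multipliers start at their optimal values. The peak is caused entirely by the orientations of the local Hessians. With one variable and unit parameters, the same initialization produces no overshoot. To our knowledge, neither the exponent $1/4$ nor this dependence on dimension was previously known.

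Several ingredients are borrowed. The upper bound combines the monotone-residual argument for last-iterate rates [10] with exponential weights, as used for heat kernels [11]. Deriving maximum-norm growth from oscillatory sums is classical for difference schemes [12], and our planar example has the dispersion relation of the Hadamard walk [13]. Both examples use time-reversal focusing [14]. The scalar bound is a discrete counterpart of Haraux's estimates for damped wave equations [15].

Section II defines the peaking factor and collects background. Section III proves the upper bound, and Section IV gives the matching example. Section V treats scalar problems. Section VI addresses bounded curvature and EXTRA, and Section VII concludes.

## II. Problem formulation

Let $n\ge2$ and consider

$$\underset{x\in\mathbb R^m}{\text{minimize}}\quad\sum_{i=1}^nf_i(x)+g(x).\tag{1}$$

*Assumption 1:* Each $f_i:\mathbb R^m\to\mathbb R$ is convex and $C^1$, $g$ is closed, proper, and convex, and (1) has a minimizer $x^\star$.

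### A. Gradient flow dynamics

The flow of [1] has parameters $\mu_1,\mu_2>0$, primal variables $x_1,\dots,x_n$, edge multipliers $y_1,\dots,y_{n-1}$, and a multiplier for the regularizer, which we denote by $y_n$. Put $\nu_i=\nu:=1/\mu_2$ for $i<n$ and $\nu_n=1/\mu_1$. Define

$$x_{n+1}:=z:=\mathbf{prox}_{\mu_1g}(x_n+\mu_1y_n),\qquad d_i:=x_i-x_{i+1},\qquad\sigma_i:=y_i+\nu_id_i,$$

with $\sigma_0:=0$. Then $\sigma_n=\nabla M_{\mu_1g}(x_n+\mu_1y_n)\in\partial g(z)$, where $M_{\mu_1g}$ is the Moreau envelope. Equations (22a)–(22e) of [1] become

$$\dot x_i=-\nabla f_i(x_i)+\sigma_{i-1}-\sigma_i,\qquad\dot y_i=d_i,\qquad i=1,\dots,n.\tag{2}$$

The right-hand side is the negative of a continuous monotone map, so solutions are unique, global, and $C^1$. The minimizer $x^\star$ determines the equilibrium

$$x_i=x^\star,\qquad y_i=y_i^\star:=-\sum_{j\le i}\nabla f_j(x^\star).$$

### B. Peaking factor

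With $|\cdot|$ the Euclidean norm on $\mathbb R^m$, let

$$R:=\max_i\max\{|x_i(0)-x^\star|,\ |y_i(0)-y_i^\star|\}.$$

The *peaking factor* $\Gamma=\Gamma(n,m,\mu_1,\mu_2)$ is the smallest number such that $|x_i(t)-x^\star|\le\Gamma R$ for all problems satisfying Assumption 1, all initial conditions, all $i\le n$, and all $t\ge0$. The Lyapunov function of [1] gives $\Gamma\le\sqrt{2n}$. We compare $\Gamma$ with

$$\gamma:=\min\{\sqrt n,\ 1+(\mu_2n)^{1/4}\}.$$

### C. Background

*1) Normalization:* The errors $x_i-x^\star$ and $y_i-y_i^\star$ satisfy (2) with the functions

$$f_i(x^\star+x)-f_i(x^\star)-\langle\nabla f_i(x^\star),x\rangle,\qquad g(x^\star+x)-g(x^\star)-\langle y_n^\star,x\rangle.$$

In proving upper bounds for (2), we may therefore assume that the equilibrium is zero and that all functions attain the minimum value zero at the origin. Convexity then gives

$$0\le f_i(x_i)\le\langle x_i,\nabla f_i(x_i)\rangle,\qquad0\le g(z)\le\langle z,\sigma_n\rangle.\tag{3}$$

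*2) Weighted norms:* The incidence operator $T$ of the path is defined by $(T^\top x)_i=x_i-x_{i+1}$ for $i<n$. It satisfies $\|T\|\le2$, and $L:=TT^\top$ is the Laplacian. For a sequence of vectors, $\|x\|^2:=\sum_i|x_i|^2$.

Given an agent $i_0$ and a length $\ell\ge1$, put

$$\rho_i:=e^{-|i-i_0|/\ell},\qquad\|x\|_\rho^2:=\sum_i\rho_i|x_i|^2,\qquad\bar\ell:=\min\{\ell,n\}.$$

These weights satisfy

$$|\rho_{i+1}-\rho_i|\le\frac2\ell\min\{\rho_i,\rho_{i+1}\},\qquad\sum_i\rho_i\le3\bar\ell.\tag{4}$$

We also have

$$|x_{i_0}|^2\le e\left(\|x\|_\rho^2/\bar\ell+2\|x\|_\rho\|T^\top x\|_\rho\right).\tag{5}$$

Indeed, at least $\bar\ell$ agents $j$ lie within distance $\ell$ of $i_0$, and their weights are at least $1/e$. Bound $|x_{i_0}|^2-|x_j|^2$ by the sum of $|x_i-x_{i+1}|(|x_i|+|x_{i+1}|)$ over the intervening edges, and average over $j$.

*3) Exponential sums:* We use van der Corput's test [16, Theorem 2.2]. Let $F$ be real and $C^2$ on an interval $\mathcal I$, with $\Delta\le|F''|\le4\Delta$ and $0<\Delta\le1$. Then, for an absolute constant $C$,

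$$\Big|\sum_{q\in\mathcal I\cap\mathbb Z}e^{\mathrm iF(q)}\Big|\le C\left(|\mathcal I|\Delta^{1/2}+\Delta^{-1/2}\right).\tag{6}$$

## III. Localized Lyapunov analysis

For fixed parameters, an agent can collect the initial errors of about $t$ neighbors by time $t$. During that time, the penalty term spreads them over at least about $\sqrt t$ agents. The next result makes this balance precise without assuming Lipschitz gradients.

*Proposition 1:* Let Assumption 1 hold. There is a constant $C$, depending only on $\kappa:=\max\{1,\mu_1/\mu_2\}$, such that for all $i\le n$ and $t>0$,

$$|x_i(t)-x^\star|^2\le CR^2\left(1+\sqrt{\mu_2/t}\,\min\{t,n\}\right).\tag{7}$$

*Proof:* Normalize the problem, fix $i_0$ and $t$, and take $\ell:=\max\{1,t,\sqrt{\nu t}\}$. We write $s$ for the running time.

*1) Weighted dissipation.* Denote differences between two solutions by hats, and set

$$E:=\|\hat x\|_\rho^2+\|\hat y\|_\rho^2,\qquad D:=\sum_{i=1}^n\rho_i\nu_i|\hat d_i|^2,$$

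$$B:=\sum_{i=1}^n\rho_i\langle\hat x_i,\widehat{\nabla f_i}\rangle+\rho_n\langle\hat z,\hat\sigma_n\rangle\ \ge0.$$

Summation by parts in (2) gives

$$\tfrac12\dot E+B+D=\sum_{i<n}(\rho_{i+1}-\rho_i)\langle\hat y_i+\nu\hat d_i,\hat x_{i+1}\rangle.\tag{8}$$

By (4), the right-hand side is at most $D/2+(1/\ell+2\nu/\ell^2)E$. Hence

$$\dot E+2B+D\le6E/t.\tag{9}$$

Apply (9) to a solution and its time translate, divide by the square of the shift, and let the shift tend to zero. For $N:=\|\dot x\|_\rho^2+\|\dot y\|_\rho^2$, the integrated inequality yields

$$N(t)\le e^6N(s),\qquad0\le s\le t.\tag{10}$$

From now on, the second solution is the zero equilibrium. With $E_0:=E(0)$, (9) gives

$$\sup_{s\le t}E(s)\le e^6E_0,\qquad\int_0^t(2B+D)\,ds\le e^6E_0.\tag{11}$$

We also have $\|\dot y\|_\rho^2=\|d\|_\rho^2\le\kappa D/\nu$.

*2) Velocity at time $t$.* Introduce the weighted proximal augmented Lagrangian

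$$\Lambda:=\sum_{i=1}^n\rho_i\Big(f_i(x_i)+\langle y_i,d_i\rangle+\frac{\nu_i}2|d_i|^2\Big)+\rho_ng(z).$$

The terms that contain $z$ add up to $\rho_n\big(M_{\mu_1g}(x_n+\mu_1y_n)-\mu_1|y_n|^2/2\big)$. Thus $\Lambda$ is $C^1$ along solutions, and

$$\dot\Lambda=-\|\dot x\|_\rho^2+\|\dot y\|_\rho^2+\sum_{i<n}(\rho_{i+1}-\rho_i)\langle\sigma_i,\dot x_{i+1}\rangle.$$

The last sum is at most $\|\dot x\|_\rho^2/2+4(E+\nu D)/\ell^2$. Since $\ell^2\ge\nu t$,

$$N\le-2\dot\Lambda+\frac{3\kappa D}\nu+\frac{8E}{\nu t}+\frac{8D}t.\tag{12}$$

By (3), $|\Lambda|\le B+D+\sqrt{\kappa ED/\nu}$. Consequently, (11) implies

$$\int_0^t|\Lambda|\,ds\le CE_0\big(1+\sqrt{t/\nu}\big).$$

Multiply (12) by $s(t-s)/t^2$ and integrate the term $\dot\Lambda$ by parts. This multiplier vanishes at both endpoints, has integral $t/6$, and has derivative bounded by $1/t$. Using (10) and (11), we obtain

$$N(t)\le\frac{CE_0}t\Big(\frac1t+\frac1\nu\Big).\tag{13}$$

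*3) The individual agent.* We claim that

$$\|d(t)\|_\rho^2\le CE_0/(\nu t).\tag{14}$$

For $t\ge\nu$, this follows from $\|d\|_\rho^2\le N$ and (13). For $t<\nu$, (9) and (13) give

$$D(t)\le2\sqrt{E(t)N(t)}+6E(t)/t\le CE_0/t,$$

which again proves (14).

By (4), $E_0\le6\bar\ell R^2$. Substituting (11) and (14) into (5) gives

$$|x_{i_0}(t)|^2\le CR^2\big(1+\bar\ell/\sqrt{\nu t}\big).$$

This implies (7) if $\ell=t$ or $\ell=\sqrt{\nu t}$. If $\ell=1$, use $|x_{i_0}(t)|^2\le E(t)\le6e^6R^2$ instead. ∎

## IV. A planar example

We now construct costs that attain the upper bound. Widely spaced agents receive costs that hold their iterates close to given lines. Some of these lines can be reflected without changing the natural frequencies of the constrained system. We choose the reflections so that errors from the whole path add up near its first end.

*Proposition 2:* There is an absolute constant $c>0$ with the following property. Let $m\ge2$, let $\mu_1,\mu_2>0$, and let $g$ be any closed proper convex function minimized at zero. There are positive definite quadratic forms $f_i$ and a unit vector $v$ such that the solution of (2) with $x_i(0)=v$ and $y_i(0)=0$ for all $i$ satisfies

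$$\sup_{t\ge0}\max_{i\le n}|x_i(t)|\ge c\gamma.$$

Here $x^\star=0$, $y^\star=0$, and $R=1$. The $\ell_1$ norm is an admissible regularizer.

*Proof:* All constants in this proof are absolute.

*1) Construction.* Relabel the agents $0,\dots,n-1$. Let $J$ and $w$ be positive integers with $2Jw\le n-1$. For $0<j<2J$, put

$$u_j:=\begin{cases}e_1,&j\text{ even},\\(e_1+\epsilon_je_2)/\sqrt2,&j\text{ odd},\end{cases}$$

where the signs $\epsilon_j=\pm1$ will be chosen later. For every choice, $\langle u_j,u_{j+1}\rangle=1/\sqrt2$.

Define subspaces

$$V_i:=\begin{cases}\{0\},&i=0\text{ or }i\ge2Jw,\\ \mathbb Ru_j,&i=jw,\ 0<j<2J,\\ \operatorname{span}\{e_1,e_2\},&\text{otherwise}.\end{cases}$$

For parameters $h,\delta>0$, take

$$f_i(x):=\frac h2\operatorname{dist}^2(x,V_i)+\frac\delta2|x|^2,\qquad v:=e_2.\tag{15}$$

Let $\Pi$ be the orthogonal projection onto $\mathcal V:=\prod_iV_i$. The operator $A:=\Pi L|_{\mathcal V}$ is symmetric and positive semidefinite. We examine the solution at time $t:=Jw$.

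*2) Eigenvectors of $A$.* For $0\le k\le\pi/4$, define

$$\theta(k):=\arccos\frac{\cos k}{\sqrt2}\in\Big[\frac\pi4,\frac\pi3\Big],\qquad\Omega(k):=2w\sin\frac{\theta(k)}{2w}.$$

For integers $0<q\le J/2$, let $k_q:=\pi q/(2J)$ and

$$\phi_i^q:=\sum_{j=1}^{2J-1}\sin(jk_q)\,\sin\big(\theta(k_q)(1-|i/w-j|)_+\big)\,u_j.$$

Then $\phi^q\in\mathcal V$. Write $\theta=\theta(k_q)$. Strictly between consecutive multiples of $w$, we have $\phi_{i-1}^q+\phi_{i+1}^q=2\cos(\theta/w)\phi_i^q$. At $i=jw$ with $0<j<2J$,

$$\begin{aligned}\langle u_j,\phi_{i-1}^q+\phi_{i+1}^q\rangle&=2\sin(jk_q)\Big(\sin(\theta-\theta/w)+\sin(\theta/w)\frac{\cos k_q}{\sqrt2}\Big)\\&=2\cos(\theta/w)\langle u_j,\phi_i^q\rangle.\end{aligned}$$

Therefore

$$A\phi^q=(\Omega(k_q)/w)^2\phi^q.\tag{16}$$

These eigenvalues are at most $2/w^2$ and do not depend on the signs.

Direct differentiation gives

$$\theta'=\frac{\sin k}{\sqrt{1+\sin^2k}},\qquad\theta''=\frac{\cos k}{(1+\sin^2k)^{3/2}},\qquad\Omega''=\theta''\cos\frac\theta{2w}-\frac{(\theta')^2}{2w}\sin\frac\theta{2w}.$$

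On $[0,\pi/4]$ we have $(\theta')^2\le1/3$, $2/(3\sqrt3)\le\theta''\le1$, and $\theta/(2w)\le\pi/6$. Hence

$$1/4\le\Omega''\le1.\tag{17}$$

*3) A localized test vector.* Fix a nonzero smooth real function $\chi$ with compact support in $(0,\pi/4)$, and set

$$\varphi:=\frac1J\sum_q\chi(k_q)\phi^q.$$

The functions $\chi(k)\sin(a\theta(k))$, $0\le a\le1$, have uniformly bounded second derivatives. Also, $|1-e^{\mathrm i\pi j/(2J)}|\ge j/J$ for $0<j<2J$. Two summations by parts therefore bound the coefficient of $u_j$ in $\varphi_i$ by $C/j^2$. Each $j$ contributes at fewer than $2w$ sites, so for every choice of signs,

$$\sum_i|\varphi_i|\le Cw,\qquad\|\varphi\|\le C\sqrt w.\tag{18}$$

*4) Choice of signs.* Define

$$b(k):=\frac1w\sum_{|r|<w}\sin\big(\theta(k)(1-|r|/w)\big).$$

The functions $b$ and $b'$ are bounded uniformly in $w$. The inequality $\sin a\ge2a/\pi$ on $[0,\pi/2]$ gives $b\ge1/2$. Since $x_i(0)=e_2$, (16) yields

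$$\langle x(0),\cos(t\sqrt A)\varphi\rangle=\frac w{\sqrt2}\sum_{j\text{ odd}}\epsilon_jp_j,$$

where

$$p_j:=\frac1J\sum_q\chi(k_q)b(k_q)\cos(J\Omega(k_q))\sin(jk_q).$$

The numbers $p_j$ do not depend on the signs.

By (17), the phases $J\Omega(k_q)\pm jk_q$ and $2J\Omega(k_q)$, as functions of $q$, satisfy the hypothesis of (6) with $\Delta$ of order $1/J$ once $J\ge2$. All partial sums of their exponentials are thus $O(\sqrt J)$. Abel summation gives

$$\max_j|p_j|\le CJ^{-1/2}.$$

For $0<q,q'<J$, the sum of $\sin(jk_q)\sin(jk_{q'})$ over odd $j\in(0,2J)$ equals $J/2$ if $q=q'$ and zero otherwise. Using the estimate for the phase $2J\Omega$, we find

$$\sum_{j\text{ odd}}p_j^2=\frac1{2J}\sum_q(\chi b)^2(k_q)\cos^2(J\Omega(k_q))=\frac1{4J}\sum_q(\chi b)^2(k_q)+O(J^{-1/2}).$$

This is bounded below by a positive constant for $J\ge J_0$, where $J_0$ is absolute. Choose $\epsilon_j$ so that $\epsilon_jp_j=|p_j|$. Since $\sum|p_j|\ge\sum p_j^2/\max|p_j|$,

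$$\langle x(0),\cos(t\sqrt A)\varphi\rangle\ge c_1w\sqrt J.\tag{19}$$

*5) Comparison with the flow.* Consider the linear system

$$\dot{\bar x}=-\Pi(\nu L\bar x+T\bar y),\qquad\dot{\bar y}=T^\top\bar x,\qquad\bar x(0)=\Pi x(0),\quad\bar y(0)=0.\tag{20}$$

Its evolution is nonexpansive for $\bar x\in\mathcal V$. We have $\bar x(t)=\Phi_t(A)\bar x(0)$, where $\Phi_t(\omega^2)=\xi(t)$ is determined by

$$\dot\xi=-\nu\omega^2\xi-\omega\zeta,\qquad\dot\zeta=\omega\xi,\qquad\xi(0)=1,\quad\zeta(0)=0.$$

Since $|\xi|\le1$, variation of constants gives $|\Phi_t(\omega^2)-\cos\omega t|\le\nu\omega^2t$. By (16),

$$\big|\langle\bar x(t),\varphi\rangle-\langle x(0),\cos(t\sqrt A)\varphi\rangle\big|\le\sqrt{2Jw}\,\frac{2\nu J}w\,\|\varphi\|.\tag{21}$$

For the actual flow, put $x^\perp:=(I-\Pi)x$. Identity (8) with $\rho\equiv1$ gives

$$\|x(s)\|^2\le n,\qquad2h\int_0^t\|x^\perp\|^2ds\le n.$$

The projection $\Pi$ removes the regularizer term because $V_{n-1}=\{0\}$. Thus $\Pi x$ and the edge multipliers satisfy (20) with the additional inputs $-\nu\Pi Lx^\perp-\delta\Pi x$ and $T^\top x^\perp$. It follows that

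$$\|\Pi x(t)-\bar x(t)\|\le(4\nu+2)\sqrt{nt/(2h)}+\delta t\sqrt n.\tag{22}$$

Combining (18), (19), (21), and (22), and using $t=Jw\le n$, we get

$$\langle x(t),\varphi\rangle\ge w\sqrt J\left[c_1-C\Big(\frac{\nu J}w+(1+\nu)\sqrt{\frac nh}+\delta n\Big)\right].$$

*6) Parameters.* Take

$$w=\lceil M\nu J\rceil,\qquad h=M^2(1+\nu)^2n,\qquad\delta=\frac1{Mn},$$

where the constant $M$ is large enough to make the bracket at least $c_1/2$. The first bound in (18) then gives $\max_i|x_i(t)|\ge c\sqrt J$.

Finally, let $J:=\lfloor c_2\min\{n,\sqrt{n/\nu}\}\rfloor$. For small $c_2$,

$$2Jw\le(2Mc_2^2+2c_2)n\le n-1.$$

If $J\ge J_0$, then $\sqrt J\ge c\gamma$ and the proof is complete. Otherwise $\gamma$ is bounded by a constant, and $f_i=|x|^2/2$ at time zero suffices. ∎

Since $\min\{t,n\}/\sqrt t\le\sqrt n$, the two propositions and the bound $\Gamma\le\sqrt{2n}$ determine the order of the peaking factor.

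*Corollary 1:* For $m\ge2$ and $\mu_1\le\mu_2$, there are absolute constants $c,C>0$ such that

$$c\min\{\sqrt n,\,1+(\mu_2n)^{1/4}\}\ \le\ \Gamma\ \le\ C\min\{\sqrt n,\,1+(\mu_2n)^{1/4}\}.$$

For $\mu_1>\mu_2$, the same holds with $C$ depending on $\mu_1/\mu_2$.

In particular, for $m\ge2$ and $\mu_1\le\mu_2$, the peaking factor stays bounded as the path grows if and only if the consensus gain $1/\mu_2$ grows at least linearly in $n$.

## V. Scalar problems

Proposition 2 fails for $m=1$. At unit parameters, the scalar flow has a polyhedral Lyapunov function that controls every agent.

*Proposition 3:* Let Assumption 1 hold with $m=1$ and $\mu_1=\mu_2=1$. Then $\Gamma\le2$. If $y(0)=y^\star$, then for all $t\ge0$,

$$\max_i|x_i(t)-x^\star|\le\max_i|x_i(0)-x^\star|.$$

*Proof:* Normalize the problem. Put $a_i:=y_i+x_i$ and $b_i:=y_i-x_{i+1}$ for $1\le i\le n$, and let $a_0:=x_1$. Equations (2) give

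$$\begin{aligned}\dot x_i&=a_{i-1}-b_i-2x_i-f_i'(x_i),&\dot y_i&=a_i+b_i-2y_i,\\ \dot a_i&=a_{i-1}-a_i-f_i'(x_i),&\dot b_i&=b_{i+1}-b_i+f_{i+1}'(x_{i+1}),\end{aligned}$$

where the last equation holds for $i<n$.

Let $U$ be the largest absolute value among $x_i,y_i,a_i$ for $1\le i\le n$ and $b_i$ for $1\le i<n$. Clearly $|a_0|\le U$. The scalar proximal map is nondecreasing and nonexpansive, and it fixes zero. Hence $z=\vartheta(x_n+y_n)$ for some $\vartheta\in[0,1]$, and

$$|b_n|=|(1-\vartheta)y_n-\vartheta x_n|\le U.$$

Each quantity in the definition of $U$ has nonpositive derivative whenever it equals $U$:

- For $x_i$ and $y_i$, this is immediate from the equations.
- If $a_i=U$, then $x_i=a_i-y_i\ge0$, so $f_i'(x_i)\ge0$ and $\dot a_i\le0$.
- If $b_i=U$, then $x_{i+1}=y_i-b_i\le0$, so $f_{i+1}'(x_{i+1})\le0$ and $\dot b_i\le0$.

The argument at $-U$ is symmetric. The right derivative of $U$ is therefore nonpositive, and $U$ is nonincreasing. Finally, $U(0)\le2R$, and $U(0)=\max_i|x_i(0)|$ when $y(0)=0$. ∎

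The proposition applies to each coordinate when all $f_i$ and $g$ are separable. At unit parameters, the overshoot in Proposition 2 thus requires coupling between coordinates.

## VI. Bounded curvature and discrete-time implementation

The curvature of the costs (15) grows with $n$. We next show that the order $n^{1/4}$ persists for 1-Lipschitz gradients if the dimension may grow, and that it is also the sharp order for EXTRA. In this section $g=0$, and $y$ consists of the edge multipliers only.

Fix $0<\beta<1/2$ and $0<\alpha<2(1-2\beta)$. Put $\tau:=\sqrt{\beta/2}$ and $S:=I-\tau^2L\succeq(1-2\beta)I$. EXTRA [4], with mixing matrices $I-\beta L$ and $S$ and step size $\alpha$, can be written as

$$x^{k+1}=Sx^k-\alpha\nabla f(x^k)-\tau Ty^k,\qquad y^k=y^{k-1}+\tau T^\top x^k,\qquad y^{-1}=0,\tag{23}$$

where $\nabla f(x):=(\nabla f_i(x_i))_i$. A fixed point is given by $x_i=x^\star$ and $y=(\alpha/\tau)y^\star$. Constants below may depend on $\alpha,\beta,\mu_2$, but not on $n$ or $m$.

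### A. Upper bound

*Proposition 4:* Let Assumption 1 hold with $g=0$, and let each $\nabla f_i$ be 1-Lipschitz. With $R:=\max_i\max\{|x_i^0-x^\star|,|y_i^\star|\}$, the iterates (23) satisfy

$$|x_i^k-x^\star|\le Cn^{1/4}R\qquad\text{for all }i,k.$$

*Proof:* Fix an agent $i_0$ and an iteration number $\ell\ge1$, and use the corresponding weights $\rho$. For two trajectories of the recursion, let $\xi^k,\zeta^k,G^k$ be the differences of $x^k,y^k,\nabla f(x^k)$, with entry $i$ multiplied by $\sqrt{\rho_i}$. Rearranging (23) gives

$$S(\xi^{k+1}-\xi^k)=-\alpha G^k-\tau T\zeta^{k+1}+r_1,\qquad\zeta^{k+1}-\zeta^k=\tau T^\top\xi^{k+1}+r_2.$$

The remainders arise from commuting the weights with $S$, $T$, and $T^\top$. One iteration is local and Lipschitz, so (4) bounds them by $(C/\ell)(\|\xi^k\|+\|\zeta^k\|)$.

Cocoercivity of each gradient gives $\langle G^k,\xi^k\rangle\ge\|G^k\|^2$. Hence $-2\langle G^k,\xi^{k+1}\rangle\le\|\xi^{k+1}-\xi^k\|^2/2$. Take the inner product of the first equation with $2\xi^{k+1}$. For $E_k:=\langle\xi^k,S\xi^k\rangle+\|\zeta^k\|^2$, this yields

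$$E_{k+1}+(1-2\beta-\alpha/2)\|\xi^{k+1}-\xi^k\|^2+\|\zeta^{k+1}-\zeta^k\|^2\le(1+C/\ell)E_k.\tag{24}$$

First compare the trajectory with the fixed point. Its squared weighted error at iteration $\ell$ is at most $C\bar\ell R^2$, and so is the sum of its first $\ell$ squared weighted increments. Next compare the trajectory with its shift by one iteration. By (24), the last of these increments is at most a constant times any earlier one. Therefore

$$\tau^2\|T^\top x^\ell\|_\rho^2=\|y^\ell-y^{\ell-1}\|_\rho^2\le C\bar\ell R^2/\ell.$$

Inequality (5) now gives $|x_{i_0}^\ell-x^\star|^2\le CR^2(1+\bar\ell/\sqrt\ell)\le C\sqrt n\,R^2$. ∎

With $\rho\equiv1$ the remainders vanish, and the same computation shows that $E_k$ is nonincreasing.

### B. A least-squares example

*Proposition 5:* Fix $\mu_1,\mu_2>0$ and $\alpha,\beta$ as above. There is $c>0$ such that, for all sufficiently large $n$, the following holds for some $m\le\sqrt n$ and vectors $a_i$ that span $\mathbb R^m$ and satisfy $|a_i|\le1$. For $f_i(x)=\langle a_i,x\rangle^2/2$ and $g=0$, both (2) and (23), started from a suitable common unit vector with zero multipliers, drive some agent to distance at least $cn^{1/4}$ from the minimizer.

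*Proof:* *1) Construction.* Let $M$ be a large integer. The constants $C$ below do not depend on it. Let $K$ be the largest integer with $(4K+8)MK<n$, and put $w:=MK$. Then $n\le32Kw$. Label the agents by consecutive integers that include all $|i|\le(2K+4)w$.

Take $m=K+1$, with orthonormal basis $e_0,\dots,e_K$. For $j=1,\dots,K$, set

$$c_j:=2K+2-2j,\qquad a_{-jw}:=e_j,\qquad a_{c_jw}:=(e_0+e_j)/\sqrt2.$$

All other $a_i$ are zero, and every agent starts at $e_0$. The unweighted forms of (8) and (24) bound $\|x\|$ and $\|y\|$ by $C\sqrt n$ for both methods.

Put $h:=1$ for the flow and $h:=\alpha/\tau$ for EXTRA. Let $H:=\operatorname{diag}(ha_ia_i^\top)$ and $r:=h/(2+h)$, so that $h(1-r)=2r$.

*2) Test field.* Fix a smooth $\chi\ge0$ supported in $[0,1]$, with integral one. For integers $a,b$, define the elementary wave

$$\Psi_{a,b}(\xi,s):=\chi(s/w-b-|\xi/w-a|).$$

For $s\le t_f:=(2K+3)w$, consider

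$$P:=\sum_{j=1}^K\Big[e_j(\Psi_{0,0}-\Psi_{1,1})-re_j(\Psi_{-j,j}-\Psi_{-j,j+2})+\frac{r^2}2(e_0+e_j)\Psi_{c_j,2K+2}\Big].\tag{25}$$

Define $Q$ by the same formula, with each $\Psi_{a,b}$ multiplied by $\operatorname{sign}(\xi-aw)$. Put $p_i(s):=P(i,s)$ and $q_i(s):=Q(i+1/2,s)$. These sequences vanish for $s\le0$ and near both ends of the path. For large $w$,

$$\sum_i\langle e_0,p_i(t_f)\rangle=\frac{r^2K}2\sum_{l\in\mathbb Z}\chi(1-|l|/w)\ge\frac{r^2Kw}2.\tag{26}$$

*3) Residuals.* For a single elementary wave, Taylor's formula shows that $q'-T^\top p$ and $Lp$ vanish, and that $p'+Tq$ equals a source $2\chi(s/w-b)$ at site $aw$, up to errors of two types:

- errors of size $O(w^{-2})$ on the $O(w)$ sites in or adjacent to the support of the wave;
- an error of size $O(w^{-1})$ at site $aw$, during a time interval of length $O(w)$.

In (25), each coordinate $e_j$ with $j\ge1$ occurs in five waves. The waves containing $e_0$ stay within distance $w$ of their sources, which are $2w$ apart, so they have bounded overlap. The errors of the first type therefore have total norm at most $C\sqrt{Kw}/w^2$ at each time. Since $w\ge K$, the time integral of the norm of all errors is at most

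$$Ct_f\sqrt{Kw}/w^2+CK\le CK.\tag{27}$$

The same bound holds for sums over a time grid of step $\tau$.

We next check that $Hp$ cancels all sources except those at sites $0$ and $w$. At site $-jw$, the component of $p$ along $e_j$ is

$$(1-r)\big(\chi(s/w-j)-\chi(s/w-j-2)\big).$$

The cancellation there follows from $h(1-r)=2r$.

At site $c_jw$, the waves $\Psi_{0,0}$ and $\Psi_{1,1}$ coincide. The wave $\Psi_{-j,j+2}$ and the waves from the other sites $c_lw$ do not arrive before $t_f$. Thus

$$(Hp)_{c_jw}=-\tfrac12hr(1-r)(e_0+e_j)\chi(s/w-2K-2)=-r^2(e_0+e_j)\chi(s/w-2K-2),$$

which cancels the source there.

Consequently, up to errors satisfying (27), $p'+Hp+Tq$ equals a sequence $F$ whose only nonzero entries are

$$F_0=2\chi(s/w)\sum_{j=1}^Ke_j,\qquad F_w=-2\chi(s/w-1)\sum_{j=1}^Ke_j.$$

*4) Pairing with the trajectory.* For the flow, let

$$Z(t):=\langle x(t),p(t_f-t)\rangle-\langle y(t),q(t_f-t)\rangle.$$

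Then $Z(t_f)=0$, the value $Z(0)$ is the sum in (26), and

$$-\dot Z=\langle x,p'+Hp+Tq+\nu Lp\rangle-\langle y,q'-T^\top p\rangle.$$

For EXTRA, put $p^k:=p(t_f-k\tau)$, $q^k:=q(t_f-k\tau)$, and $Z_k:=\langle x^k,p^k\rangle-\langle y^{k-1},q^k\rangle$. Again $Z_0$ is the sum in (26), and $Z_k=0$ for $k=\lceil t_f/\tau\rceil$. From (23),

$$\frac{Z_k-Z_{k+1}}\tau=\Big\langle x^k,\frac{p^k-p^{k+1}}\tau+Hp^{k+1}+Tq^k+\tau Lp^{k+1}\Big\rangle-\Big\langle y^k,\frac{q^k-q^{k+1}}\tau-T^\top p^{k+1}\Big\rangle.$$

Replacing the difference quotients by derivatives, and $p^{k+1}$ by $p^k$ in the other terms, produces only errors of the two types listed above.

For either method, let $X_{\max}$ be the supremum of $|x_i|$ over all agents and times. Integration or summation, together with (26) and (27), gives

$$\frac{r^2Kw}2\le Cw\sqrt K\,X_{\max}+C\sqrt n\,K\le Cw\sqrt K\,X_{\max}+\frac{CKw}{\sqrt M}.$$

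Fix $M$ so large that, for both methods, the last term is at most $r^2Kw/4$. Then $X_{\max}\ge c\sqrt K$, and $K$ is of order $\sqrt n$. ∎

## VII. Concluding remarks

For convex problems in at least two variables and $\mu_1\le\mu_2$, we have determined the peaking factor of the distributed proximal augmented Lagrangian flow on a path up to absolute constants. At fixed parameters, the bound of order $\sqrt n$ from the quadratic Lyapunov function improves to $n^{1/4}$ and no further. The same exponent is sharp for EXTRA on the path, over convex costs with 1-Lipschitz gradients in unrestricted dimension.

Two questions remain open. Our planar example uses curvature that grows with $n$, while our bounded-curvature example uses dimension of order $\sqrt n$; we do not know the sharp exponent when both are fixed. Also, the size-independent scalar bound is proved only for $\mu_1=\mu_2=1$, and we do not know whether it extends to all fixed parameters.
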